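# The price of locality in anisotropic multi-index denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery in $\mathbb L_p$, $1\le p<\infty$, of a function observed in Gaussian white noise and having smoothness $s_i$ in $\mathbb L_{p_i}$ along the $i$-th axis. Kerkyacharian, Lepski and Picard attained the classical rate under the condition $\sum_i s_i^{-1}(p/p_i-1)_+<2$. Later work removed the positive parts, using estimators that look at distant data. Under a mild embedding assumption, we show that the original condition is necessary and sufficient for the classical rate to be attainable from patches that have the volume of the classical window and a bounded total volume. The patches may have any shape and may be chosen from the data. We also determine, up to logarithmic factors, how the minimax risk depends on the number and the volume of the patches. For $p\le2$ we obtain, again up to logarithmic factors, the optimal trade-off between the number of passes over the data and the memory of an algorithm that writes each value once. To reach the minimax rate, their product must be a positive power of the sample size exactly when the sum above exceeds 2 and some $p_i$ exceeds $p$.

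*Key words or phrases:* Denoising – Anisotropic Besov spaces – Minimax lower bound – Local estimators – Time–space trade-off

## 1. Introduction

Most denoising methods are local: the value given to a point is computed from the observations near that point. This is what allows a large image to be treated patch by patch, or scanned with little memory. We show that for functions whose inhomogeneity depends on the direction, locality can cost a power of the noise level.

The model is
$$X_\varepsilon(dt)=f(t)\,dt+\varepsilon W(dt),$$
where $f$ has regularity $s_i$ in $\mathbb L_{p_i}$ in direction $i=1,\dots,d$, and the loss is the $\mathbb L_p$ norm. Put
$$\frac1{\bar s}=\sum_i\frac1{s_i},\qquad \sigma_i=\frac1{s_i}\Big(\frac p{p_i}-1\Big),\qquad \Sigma=\sum_i\sigma_i,\qquad \Sigma_+=\sum_i(\sigma_i)_+ .$$

Kerkyacharian, Lepski and Picard [8, Theorem 3] attained the rate $\varphi_0=\varepsilon^{2\bar s/(2\bar s+1)}$ on classes of continuous functions when $\Sigma_+<2$. At each point their estimator uses only a window with sides of order $\varphi_0^{1/s_i}$. The sparse case was treated in [9]. Goldenshluger and Lepski [6], for densities, and Lepski [11], in white noise, then found all the minimax exponents. The true frontier for the rate $\varphi_0$ turned out to be $\Sigma=2$. Their procedures use much longer windows or a global selection, and the positive parts in [8] could be taken for an artefact of the proof.

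We prove that they are the exact condition for locality. All the results assume condition (2) below, which is weaker than the continuity assumption of [8].

* Let $V_\varepsilon=\varphi_0^{1/\bar s}$ be the volume of the window of [8]. The rate $\varphi_0$ can be attained from $O(1/V_\varepsilon)$ patches of volume $O(V_\varepsilon)$ if and only if $\Sigma_+<2$ (Theorem 2).
* For $m$ patches of volume $v\ge\max(1/m,\varepsilon^2)$, the best risk is, up to logarithms, the largest of three terms (Theorem 1). Two are expected: the minimax rate and $\varepsilon/\sqrt v$. The third, a power of $\varepsilon^4/(mv^2)$, is new.
* For $p\le2$ we find, up to logarithms, the best risk of an algorithm that has random access to the data, makes the equivalent of $P$ passes, has $b$ bits of memory and writes each value once (Theorem 3). With $n=\varepsilon^{-2}$, there are classes in dimension two for which the minimax rate requires $Pb\ge n^{\gamma}$, with $\gamma$ as close to $1/2$ as we wish. No complexity hypothesis is used.

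The mechanism is the following. When some $p_i$ are below $p$ and others above, the class contains both a low, dense texture and tall, rare ridges. The ridges are thinner than the cells of the texture in some directions and longer in the others, so the two cross like the rows and columns of a table. To denoise a point one must have learnt its row and its column. A processor learns few of each, and can therefore serve only their few crossings.

We know of no earlier lower bound for local or small-memory procedures on these classes. For a common index $p_i$, optimal estimation by local bandwidths or dyadic partitions is well understood [12, 3]. Splitting the domain among machines is studied in [16]. The lower bounds of [17, 19] concern a different constraint, the number of bits sent to a central machine. Those of [15, 14] concern memory when the sample arrives as a stream and cannot be read again.

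Several ideas are borrowed. Cutting a computation into stages and bounding what one stage can output is the method of Borodin and Cook [4] and of Hong and Kung [7]; see also [1, 2]. The level-dependent bandwidths of Section 2.3 are those underlying [6, 11], and our upper bounds use Lepski's rule [10, 12]. What has to be added is a bound on what a stage can learn from noisy, adaptively chosen readings, and the geometry that turns this bound into sharp exponents.

Section 2 presents the model. Section 3 defines the procedures and states the basic inequality, and Section 4 gives its consequences for Besov balls. The proofs are in Sections 5–7, and the technical lemmas are proved in the appendix.

## 2. Model, regularity assumptions

### 2.1. Besov balls

We observe $X_\varepsilon$ on $\mathbb R^d$. Our estimators will only use its restriction to $[0,1]^d$. Fix $1\le p<\infty$, $1\le p_i\le\infty$, $s_i>0$, $M>0$, an integer $r>\max_i s_i$ and a bounded open cube $\mathcal D\supset[0,1]^d$. Let
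$$\omega_i(f,x)_q=\sup_{|y|\le x}\|\Delta^r_{ye_i}f\|_{\mathbb L_q(\mathbb R^d)} .$$
The ball $\mathcal B$ consists of the functions $f\in\mathbb L_2$ that vanish outside $\mathcal D$ and satisfy
$$\omega_i(f,x)_{p_i}\le Mx^{s_i}\qquad (x>0,\ i=1,\dots,d). \tag{1}$$
The *risk* of an estimator is $\sup_{f\in\mathcal B}(\mathbb E_f\|\hat f-f\|_p^p)^{1/p}$, the norm being taken on $[0,1]^d$.

Unless otherwise indicated, $c$ and $C$ are positive constants depending only on these parameters. We put $\Lambda=\log(1/\varepsilon)$, and $\varepsilon$ is always smaller than such a constant.

### 2.2. Exponents

Let $I_+=\{i:p_i<p\}$, $I_-=\{i:p_i\ge p\}$, $\Sigma_-=\Sigma_+-\Sigma$ and $p^*=\max(p,p_1,\dots,p_d)$. **Throughout the paper we assume**
$$\frac1\chi:=\max\Big\{1-\frac p{p^*},\ \bar s\,(p-\Sigma)\Big\}>0. \tag{2}$$
This holds if some $p_i>p$. It also holds if $\sum_i1/(p_is_i)<1$, as assumed in [8]. Define
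$$\Gamma=\frac1{\bar s}+\chi(\Sigma-2)_+,\qquad \Gamma_+=\frac1{\bar s}+\chi(\Sigma_+-2)_+,\qquad \varphi=\varepsilon^{2/(2+\Gamma)} .$$
Up to logarithmic factors $\varphi$ is the minimax rate [11], and $\varphi=\varphi_0$ when $\Sigma\le2$. We have $\Gamma_+>\Gamma$ exactly when $\Sigma_+>2$ and some $p_i>p$. Moreover $\chi\Sigma_-\le1/\bar s$ by (2), so that
$$\Gamma\le\Gamma_+\le2\Gamma. \tag{3}$$

### 2.3. Dyadic shapes

A *shape* is a vector $H=(2^{-j_1},\dots,2^{-j_d})$ with integers $j_i\ge0$. Its volume is $|H|=\prod_i H_i$. The *$H$-boxes* are the cells of the regular grid of mesh $H$ on $[0,1]^d$. The symbols $\le,\wedge,\vee$ act coordinatewise, and $|H\vee H'|\,|H\wedge H'|=|H|\,|H'|$. Between two ordered shapes there are shapes of every intermediate dyadic volume.

Given an accuracy $0<\delta\le1$, put $A=\delta^{-\chi}$. For $1\le a\le A$, let $h_i(a)$ be the largest power of 2 not exceeding
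$$\delta^{1/s_i}a^{-\sigma_i}=(\delta a^{1-p/p_i})^{1/s_i}.$$
By (2), $h(a)$ is a shape. It is the shape of the features of height $\delta a$ that occupy a volume $a^{-p}$. The definitions give
$$\begin{gathered}2^{-d}\delta^{1/\bar s}a^{-\Sigma}\le|h(a)|\le\delta^{1/\bar s}a^{-\Sigma}\le a^{-p},\\ 2^{-d}\delta^{1/\bar s}a^{-\Sigma_+}\le|h(1)\wedge h(a)|\le\delta^{1/\bar s}a^{-\Sigma_+},\end{gathered} \tag{4}$$
and hence
$$a^2|h(a)|\ge2^{-d}\delta^{\Gamma},\qquad a^2|h(1)\wedge h(a)|\ge2^{-d}\delta^{\Gamma_+}. \tag{5}$$

**Lemma 1.** *Every $f\in\mathcal B$ satisfies $\|f\|_p\le C$, and $\omega_i(f,h_i(A))_p\le C\delta$ for $i\in I_+$.*

Fix a smooth function $\psi$ supported in $[0,1]^d$, with $0\le\psi\le1$ and $\psi=1$ on a cube of volume $9/10$. Let $\psi_Q$ be its affine copy on a box $Q$. The image of that cube is the *core* of $Q$.

**Lemma 2.** *Let $F=\lambda\sum_Q\psi_Q$, where $Q$ runs over $H$-boxes of total volume at most $u$. Then*
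$$\omega_i(F,x)_{p_i}\le C\lambda u^{1/p_i}\min\{1,(x/H_i)^r\}.$$
*If $H=h(a)$, $\lambda=c_0\delta a$ and $u=Ka^{-p}$ with $K\ge1$, this is at most $Cc_0Kx^{s_i}$.*

## 3. Local procedures. The basic inequality

### 3.1. Patches and sequential algorithms

The statistician divides $\mathbb R^d$ into congruent dyadic cubes, called *pixels*. Their volume is at most $\varepsilon^2$ and may be arbitrarily small. Reading a pixel reveals the restriction of $X_\varepsilon$ to it. All the rules below are arbitrary measurable maps. They may also use a common random seed, on which we condition in the proofs.

**Definition 1.** An *$(m,v,b)$-scheme* consists of $m$ processors. Processor $\nu$ first receives a *hint* of $b$ bits, which may be any function of the whole observation. It then reads pixels of total volume at most $v$, choosing each one in view of the hint and of its previous readings. From this information it chooses a set $O_\nu$ and the values of $\hat f$ on $O_\nu$. The sets $O_1,\dots,O_m$ must form a partition of $[0,1]^d$.

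We write $R^{\rm patch}_\varepsilon(m,v)$ for the infimum of the risks of $(m,v,0)$-schemes. The patches read by the processors may overlap, need not be connected, and need not be close to the sets $O_\nu$.

**Definition 2.** A *$(P,b)$-algorithm* has a memory of $b$ bits. At each step it chooses a pixel as a function of the step number and the memory. It reads this pixel, updates the memory, and may write the values of $\hat f$ on a set of its choice. Each point of $[0,1]^d$ is written exactly once, and the output cannot be read. The total volume read, counted with multiplicity, is at most $P$.

We write $R^{\rm seq}_\varepsilon(P,b)$ for the infimum of the risks of such algorithms. Thus $P$ counts passes over the image, but the order of reading and writing is free and may depend on the data.

### 3.2. Two crossing layers

A *layer* with shape $H$, height $\lambda$ and density $u\le1/2$ is the random function $\lambda\sum_Q\theta_Q\psi_Q$. Here $Q$ runs over all $H$-boxes and the $\theta_Q$ are independent Bernoulli variables of mean $u$. A box is *active* if $\theta_Q=1$.

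Let $\theta(t)$ be the coefficient of the box containing $t$. To a guess $\hat\theta(t)\in\{0,1\}$ we attach the loss
$$\ell(t)=\mathbf 1\{\hat\theta(t)=1,\ \theta(t)=0\}+u^{-1}\mathbf 1\{\hat\theta(t)=0,\ \theta(t)=1\}.$$
The first event is a *false alarm* and the second is a *miss*.

**Proposition 1.** *There is an absolute constant $c_*>0$ with the following property. Let $f$ be the sum of a fixed function $g\in\mathbb L_2$ and of two independent layers with parameters $(H^l,\lambda_l,u_l)$, $l=1,2$. Let $\hat f$ be given by an $(m,v,b)$-scheme, and let the guesses $\hat\theta_l(t)$ be functions of $\hat f(t)$. If*
$$m\,|H^1\wedge H^2|\prod_{l=1,2}\Big(1+\frac b{u_l}+\frac{\lambda_l^2v}{\varepsilon^2}\Big)\le c_*, \tag{6}$$
*then $\mathbb E\int_E(\ell_1+\ell_2)\ge1/20$ for every set $E\subset[0,1]^d$ of volume at least $4/5$.*

## 4. Rates over anisotropic Besov balls

### 4.1. Denoising by patches

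**Theorem 1.** *Assume (2). Let $m$ be a power of 2 and let $\max(1/m,\varepsilon^2)\le v\le1$. Then*
$$c\,\Phi_1\le R^{\rm patch}_\varepsilon(m,v)\le\Lambda^C\Phi_1,\qquad \Phi_1=\max\Big\{\varphi,\ \frac\varepsilon{\sqrt v},\ \Big(\frac{\varepsilon^4}{mv^2}\Big)^{1/(4+\Gamma_+)}\Big\}.$$

For patches of the classical volume $V_\varepsilon=\varepsilon^{2/(2\bar s+1)}$, the frontier can be located without any logarithmic gap.

**Theorem 2.** *Assume (2).*

1. *If $\Sigma_+<2$, the unit cube can be cut into congruent boxes of volume between $2^{-d}V_\varepsilon$ and $V_\varepsilon$, each denoised from its own data, with risk at most $C\varphi_0$.*
2. *If $\Sigma_+\ge2$, then for every fixed $K\ge1$,*
$$R^{\rm patch}_\varepsilon\big(\lfloor K/V_\varepsilon\rfloor,KV_\varepsilon\big)\big/\varphi_0\longrightarrow\infty\qquad(\varepsilon\to0).$$

Remarks:

1. The estimator of [8, Theorem 3] uses at $t$ only the data in $t+\prod_i[-C\varphi_0^{1/s_i},C\varphi_0^{1/s_i}]$. Cutting the cube into boxes of this size shows that it is a scheme of the kind considered in part 2. Hence the conclusion of that theorem fails whenever $\Sigma_+\ge2$, equality included, and no other use of the same windows can restore it. For $\Sigma_+>2$, Theorem 1 shows that the risk is at least $c\,\varphi_0^{(4+1/\bar s)/(4+\Gamma_+)}$.

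2. Take $d=2$, $p=7$, $(s_1,p_1)=(1,2)$ and $(s_2,p_2)=(1/2,14)$. All the other assumptions of [8] hold, while $\Sigma=3/2$ and $\Sigma_+=5/2$. The minimax rate is $\varphi_0$, but the lower bound of Remark 1 is $c\,\varphi_0^{77/80}$.

3. Put $G_\varepsilon=\varphi^{-(\Gamma_+-\Gamma)}$. In the range of Theorem 1, and up to logarithms, the minimax rate is attainable if and only if
$$v\ge\varphi^\Gamma\qquad\text{and}\qquad (mv)\cdot(v/\varphi^{\Gamma})\ge G_\varepsilon .$$
The price $G_\varepsilon$ can be paid by overlapping the patches or by enlarging them. It equals 1 when all the $p_i$ coincide. ◇

### 4.2. Passes and memory

**Theorem 3.** *Assume (2) and $1\le p\le2$. For $P\ge1$ and $b\ge1$ put*
$$\Phi_2=\max\Big\{\varphi,\ \Big(\frac{\varepsilon^2}{Pb}\Big)^{1/(2+\Gamma_+)}\Big\}.$$
*Then $R^{\rm seq}_\varepsilon(P,b)\ge c\,\Phi_2$. If $P\ge\Lambda^2$ and $b\ge\Lambda^3$, then $R^{\rm seq}_\varepsilon(P,b)\le\Lambda^C\Phi_2$.*

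Remarks:

1. Up to logarithms, the minimax rate is attainable if and only if $Pb\ge G_\varepsilon$, with the same $G_\varepsilon$ as above.

2. Let $n=\varepsilon^{-2}$, $d=p=2$, $(p_1,p_2)=(1,\infty)$, $s_1=1/(k+2)$ and $s_2=1/k$. Then $\Gamma=2k+2$, $\Gamma_+=3k+2$ and $G_\varepsilon=n^{k/(2k+4)}$. Another example is $d=4$, $p=2$, $s_i=1$ and $(p_i)=(1,1,1,\infty)$. It describes a volume image of bounded variation with Lipschitz dependence on time, and gives $G_\varepsilon=n^{1/6}$.

3. The theorem concerns algorithms that deliver the denoised image itself. It does not apply to those that output a list of coefficients or revise their output. For $p\le2$, the inequality $\Sigma_+>2$ implies $\sum_i1/(p_is_i)>1$. So, unlike the effect in Section 4.1, this one occurs only outside the continuity assumption of [8]. We do not determine the trade-off for $p>2$.

4. As in [8, Theorem 3], the procedures giving our upper bounds use the parameters of the ball. ◇

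## 5. Proof of Proposition 1

Write $X_\varepsilon=g\,dt+X^1+X^2$, where $X^l$ is layer $l$ observed in white noise of level $\varepsilon/\sqrt2$, and the two noises are independent. We suppose that reading a pixel reveals both $X^1$ and $X^2$ on it. After subdividing the pixels, we may assume that each pixel of the unit cube lies in a single box of each layer. Repeated readings are ignored. In Steps 1 and 2 we fix one processor. All constants in this section are absolute.

### 5.1. Step 1: what the readings reveal

For $w\in\{0,1\}^b$, run the processor with its hint forced to be $w$. Let $S$ be the set it reads, and let $\mathcal F_w$ be the $\sigma$-field generated by this run. Each pixel is chosen from the previous readings. Hence the likelihood of the run, as a function of the coefficients $\theta$ of the two layers, is proportional to $\prod_Qe^{\theta_QL_Q}$, where for $Q$ in layer $l$
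$$L_Q=\frac{2\lambda_l}{\varepsilon^2}\int_S\psi_Q\,dX^l-\frac{\lambda_l^2}{\varepsilon^2}\int_S\psi_Q^2 .$$
Given $\mathcal F_w$, the $\theta_Q$ are therefore independent, and $\pi_Q^w=\mathbb P(\theta_Q=1\mid\mathcal F_w)$ has odds $e^{L_Q}u_l/(1-u_l)$. In particular
$$|L_Q|\le1\quad\Longrightarrow\quad u_l/3\le\pi^w_Q\le3/4. \tag{7}$$

Let $N_{l,w}$ be the number of boxes of layer $l$ with $|L_Q|>1$. A new pixel changes at most one $L_Q$ of this layer. Given $\theta$ and the past, the increment $\Delta$ has law $\mathcal N(\pm y/2,y)$, where $y$ is at most $2\lambda_l^2/\varepsilon^2$ times the volume of a pixel.

Take a smooth function $F$ with $1\le F\le e$, $F(0)=1$ and $F=e$ outside $[-1,1]$. For all $x$,
$$\mathbb EF(x+\Delta)\le F(x)+Cy\le F(x)e^{Cy}.$$
The first inequality follows from Taylor's formula if $y\le1$, and from $F\le e$ if $y>1$. Applying this at each reading, we obtain
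$$\mathbb Ee^{N_{l,w}}\le\mathbb E\prod_{Q\text{ in layer }l}F(L_Q)\le\exp(C\lambda_l^2v/\varepsilon^2). \tag{8}$$

### 5.2. Step 2: what the hint reveals

Let $Y$ be the actual hint, and let $\mathcal F$ be generated by $Y$ and the actual run. Put $\pi_Q=\mathbb P(\theta_Q=1\mid\mathcal F)$. Call a box of layer $l$ *resolved* if $\pi_Q\notin[u_l/10,\,9/10]$, and let $N_l$ be the number of such boxes.

Set $q_w=\mathbb P(Y=w\mid\mathcal F_w)$ and $D=\log(1/q_Y)\ge0$. Then
$$\mathbb Ee^D=\sum_w\mathbb E\big[\mathbf 1\{Y=w\}/q_w\big]\le2^b. \tag{9}$$
On $\{Y=w\}$, the law of $\theta$ given $\mathcal F$ is $\mathbb P(\theta\in\cdot\,,\,Y=w\mid\mathcal F_w)/q_w$. Its density with respect to the law of $\theta$ given $\mathcal F_w$ is at most $1/q_w$, so the Kullback divergence is at most $D$. The latter law is a product, and the divergence from a product dominates the sum of the marginal divergences. These in turn dominate the squared Hellinger distances. Thus
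$$\sum_Q\Big(\sqrt{\pi_Q}-\sqrt{\pi_Q^Y}\Big)^2\le D .$$
By (7), a resolved box of layer $l$ with $|L_Q|\le1$ contributes at least $cu_l$ to this sum. Therefore
$$N_l\le N_{l,Y}+CD/u_l .$$

Summing (8) over $w$ gives $\mathbb Ee^{N_{l,Y}}\le2^b\exp(C\lambda_l^2v/\varepsilon^2)$. A variable $Z\ge0$ with $\mathbb Ee^Z\le e^z$ satisfies $\mathbb P(Z>z+x)\le e^{-x}$, whence $(\mathbb EZ^2)^{1/2}\le z+\sqrt2$. We apply this to $N_{l,Y}$ and, using (9), to $D$. Since $D=0$ when $b=0$, we get
$$(\mathbb EN_l^2)^{1/2}\le C\Big(1+\frac b{u_l}+\frac{\lambda_l^2v}{\varepsilon^2}\Big). \tag{10}$$

### 5.3. Step 3: counting crossings

The set $O_\nu$ and the guesses on it are $\mathcal F$-measurable. If $t\in O_\nu$ lies in an unresolved box $Q$ of layer $l$, then
$$\mathbb E[\ell_l(t)\mid\mathcal F]\ge\min\{1-\pi_Q,\ \pi_Q/u_l\}\ge1/10 .$$
The points whose two boxes are both resolved occupy a volume at most $N_1N_2|H^1\wedge H^2|$. Hence
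$$\mathbb E\int_{E\cap O_\nu}(\ell_1+\ell_2)\ge\frac1{10}\Big(\mathbb E|E\cap O_\nu|-|H^1\wedge H^2|\,\mathbb E[N_1N_2]\Big).$$
We sum over $\nu$ and use the Cauchy–Schwarz inequality, (10) and (6). The result is at least $(4/5-Cc_*)/10$, which exceeds $1/20$ for small $c_*$. □

## 6. Proofs of the lower bounds

### 6.1. Two elementary bounds

*Every estimator has risk at least $c\varphi$.* Take $\delta=\varphi$, with $a=1$ if $\Sigma\le2$ and $a=A$ otherwise. By (4) we can choose $h(a)$-boxes of total volume between $a^{-p}/2$ and $a^{-p}$. For small $c_0\le1$, all partial sums of the corresponding bumps $c_0\delta a\psi_Q$ lie in $\mathcal B$, by Lemma 2. Each bump has squared $\mathbb L_2$ norm at most $\delta^{2+\Gamma}=\varepsilon^2$. Assouad's lemma [18, Chapter 2] gives the claim.

*If $v\ge\varepsilon^2$, every $(m,v,0)$-scheme has risk at least $c\varepsilon/\sqrt v$.* Let $\mathbb P_z$ correspond to $f=z\psi$. Fix $t$, and let $S$ be the set read by the processor that writes $t$. Put
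$$U_z=\exp\Big(\frac z{\varepsilon^2}\int_S\psi\,dX_\varepsilon-\frac{z^2}{2\varepsilon^2}\int_S\psi^2\Big).$$
The events $\{t\in O_\nu\}$ form a partition, and each is determined by the run of processor $\nu$. Summing over $\nu$ gives $\mathbb P_z(\mathcal E)=\mathbb E_0[U_z\mathbf 1_{\mathcal E}]$ for every event $\mathcal E$ determined by $\hat f(t)$. In particular $\mathbb E_0U_z=1$ for all $z$.

Take $z=c\varepsilon/\sqrt v$, with $c\le1$ so small that $z\psi\in\mathcal B$. Then $U_z^2\le eU_{2z}$, so $\mathbb P_z(\mathcal E)^2\le e\,\mathbb P_0(\mathcal E)$. It follows that
$$\mathbb P_0(\hat f(t)\ge z/2)+\mathbb P_z(\hat f(t)<z/2)\ge c .$$
Integrating over $\{\psi=1\}$ gives the claim.

### 6.2. A bound for schemes with hints

**Proposition 2.** *Let $\Sigma_+>2$, let $A=\delta^{-\chi}\ge2$, and put $\mu=\delta^2v/\varepsilon^2$. If*
$$m\,\delta^{\Gamma_+}(1+b+\mu)(1+bA^{p-2}+\mu)\le c_*/4, \tag{11}$$
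*then every $(m,v,b)$-scheme has risk at least $c\delta$.*

*Proof.* Let $f$ be the sum of two independent layers with parameters
$$\big(h(1),\ c_0\delta,\ 1/2\big)\qquad\text{and}\qquad\big(h(A),\ c_0\delta A,\ A^{-p}/2\big),$$
where $c_0\le1$. By (4), $|h(1)\wedge h(A)|\le\delta^{\Gamma_+}A^{-2}$, so (11) implies (6).

Let $E$ be the set of points lying in a core of both layers. Then $|E|\ge4/5$, and on $E$ we have $f=c_0\delta(\theta_1+A\theta_2)$. Let $(\hat\theta_1,\hat\theta_2)(t)$ correspond to the nearest to $\hat f(t)$ of these four possible values. A wrong $\hat\theta_1$ implies $|\hat f-f|\ge c_0\delta/2$, and a wrong $\hat\theta_2$ implies $|\hat f-f|\ge c_0\delta A/4$. Since $\ell_1\le2$ and $\ell_2\le2A^p$,
$$\|\hat f-f\|_p^p\ge c(c_0\delta)^p\mathcal L,\qquad \mathcal L:=\int_E(\ell_1+\ell_2).$$
Proposition 1 gives $\mathbb E\mathcal L\ge1/20$.

It remains to restrict the prior to $\mathcal B$. Let $Z_l$ be the active volume of layer $l$ divided by $u_l$. It has mean 1 and, by (4), variance at most 2. Since $\mathcal L\le2+Z_1+Z_2$, we have $\mathbb E\mathcal L^2\le36$. The event $\Omega=\{Z_1\le K,\ Z_2\le K\}$ satisfies $\mathbb P(\Omega^c)\le2/K$. For a large absolute constant $K$, therefore, $\mathbb E[\mathcal L\mathbf 1_\Omega]\ge1/40$.

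By Lemma 2 we can fix $c_0$ so that $f\in\mathcal B$ on $\Omega$. The $p$-th power of the risk is then at least $\mathbb E[\|\hat f-f\|_p^p\mathbf 1_\Omega]\ge c\delta^p$. □

### 6.3. Lower bound in Theorem 1

Section 6.1 gives the first two terms of $\Phi_1$. If $\Sigma_+\le2$, the third term does not exceed their maximum, because $\Gamma_+=\Gamma$ and $\varepsilon^4/(mv^2)\le\varphi^{2+\Gamma}(\varepsilon/\sqrt v)^2$.

Let $\Sigma_+>2$, and let $\delta$ be $c_1$ times the third term. Since $\varepsilon^4/(mv^2)\le\varepsilon^2$, we have $A\ge2$ for small $\varepsilon$. If $\delta\le\varepsilon/\sqrt v$, there is nothing more to prove. Otherwise $\mu\ge1$, and the left side of (11) with $b=0$ is at most
$$4m\delta^{\Gamma_+}\mu^2=4c_1^{4+\Gamma_+}.$$
Proposition 2 applies if $c_1$ is small. □

### 6.4. Lower bound in Theorem 3

Let $\delta=c_1(\varepsilon^2/(Pb))^{1/(2+\Gamma_+)}$ with $c_1<1$. By Section 6.1 we may assume $\delta\ge\varphi$, which forces $\Sigma_+>2$. Put $v=b\varepsilon^2/\delta^2$, so that $\mu=b$. By (3),
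$$\varepsilon^2\le v\le\varepsilon^4\delta^{-4-\Gamma_+}\le(\varepsilon^2\delta^{-2-\Gamma})^2\le1 .$$

Cut the steps of a $(P,b)$-algorithm into consecutive stages, each reading as many pixels as fit in a volume $v$. There are $m\le1+2P/v\le3P/v$ stages. Regard each stage as a processor whose hint is the content of the memory at its start. This is an $(m,v,b)$-scheme with the same output.

Since $p\le2$, the left side of (11) is at most
$$9mb^2\delta^{\Gamma_+}\le27\,Pb\,\delta^{2+\Gamma_+}\varepsilon^{-2}=27c_1^{2+\Gamma_+}.$$
Proposition 2 applies if $c_1$ is small. □

### 6.5. Proof of Theorem 2, part 2

At $\Sigma_+=2$ a single sparse layer costs only a constant multiple of $\varphi_0^p$, so we add up the costs of many layers.

Suppose that, along a sequence $\varepsilon\to0$, there are schemes with $b=0$, $m\le K/V_\varepsilon$, $v\le KV_\varepsilon$ and risk at most $K\varphi_0$, where $K$ has been enlarged if necessary. We shall choose constants in this order: $B\ge1$ large, $\eta\le1$ small, $\alpha\ge1$ large, and an integer $k$ large. Then we let $\varepsilon\to0$.

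*The prior.* Let $f=f_0+\dots+f_k$ be a sum of independent layers. Layer 0 has sides $(B\varphi_0)^{1/s_i}$, height $\lambda_0=c_0B\varphi_0$ and density $1/2$. For $l\ge1$ put $\alpha_l=2^l\alpha$. Layer $l$ has height $\lambda_l=c_0\eta\varphi_0\alpha_l$, density $u_l=\alpha_l^{-p}/2$, and sides
$$(\eta\varphi_0)^{1/s_i}\alpha_l^{-\sigma_i}\quad(i\in I_+),\qquad 1\quad(i\in I_-).$$
All sides are rounded down to powers of 2, and the resulting shapes are denoted by $H^l$.

Since $I_+\ne\emptyset$, the number of boxes in each layer tends to infinity. So, with probability tending to one, each active volume is at most twice its mean. On this event Lemma 2 gives, for $i\in I_+$,
$$\sum_{l\ge1}\omega_i(f_l,x)_{p_i}\le Cc_0\sum_{l\ge1}(H_i^l)^{s_i}\min\{1,(x/H_i^l)^r\}\le Cc_0x^{s_i}.$$
The last step uses $0<s_i<r$ and the fact that the $H_i^l$ are within a factor 2 of a geometric sequence of ratio $2^{-\sigma_i}<1$. For $i\in I_-$ the same sum is at most $Ck\lambda_k\min(1,x^r)=o(1)\,x^{s_i}$. Layer 0 is covered directly by Lemma 2. Thus $\mathbb P(f\in\mathcal B)\to1$ for some $c_0\le1$ that does not depend on $B,\eta,\alpha,k$.

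*The cost of one layer.* Take $\hat\theta_l(t)=\mathbf 1\{\hat f(t)\ge\lambda_l/2\}$. Let $E_l$ be the set of points lying in a core of both layers 0 and $l$. We apply Proposition 1 to these two layers, conditionally on the others. Since $\varphi_0^2V_\varepsilon=\varepsilon^2$ and $\Sigma_+\ge2$, the left side of (6) is at most
$$KB^{1/\bar s}(1+KB^2)(\alpha^{-2}+K\eta^2).$$
Given $B$, this is below $c_*$ for small $\eta$ and large $\alpha$. Hence $\mathbb E\int_{E_l}(\ell_0+\ell_l)\ge1/20$ for each $l\ge1$.

The active boxes of the layers $1,\dots,k$ have expected total volume at most $\alpha^{-p}$. Take $\alpha$ so large that $\lambda_1\ge4\lambda_0$. At a point of $E_l$ outside these boxes, an error in layer 0 or a false alarm in layer $l$ implies $|\hat f-f|\ge\lambda_0/2$. The losses are bounded by constants, so the event $f\notin\mathcal B$ contributes $o(1)$. These two kinds of error therefore account for at most
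$$3\big(\alpha^{-p}+(2K/(c_0B))^p\big)+o(1),$$
which is below $1/40$ for large $B$ and $\alpha$. Consequently
$$\mathbb E\int_{E_l}u_l^{-1}\mathbf 1\{\text{miss in layer }l\}\ge1/40,\qquad l=1,\dots,k. \tag{12}$$

*Summation.* All layers are nonnegative, so a miss on $E_l$ implies $\lambda_l<2|\hat f-f|$. Moreover $u_l^{-1}=2(\lambda_l/(c_0\eta\varphi_0))^p$, and $\sum_{l\ge1}\lambda_l^p\mathbf 1\{\lambda_l<x\}\le2x^p$. Summing (12) over $l$ gives
$$k/40\le4\big(2K/(c_0\eta)\big)^p+o(1).$$
This is false for large $k$. □

## 7. Proofs of the upper bounds

### 7.1. The estimator

For a shape $H$, let $\hat f_H$ be the least squares estimator among the functions that are polynomials of degree less than $r$ in each variable on each $H$-box. On a given box it depends only on the data in that box.

Fix $\delta\le1$. Put $N=\lceil\log_2A\rceil$, and $a_j=\min(2^j,A)$ for $0\le j\le N$. Let $t_j=C_1\delta a_j$, where $C_1$ is a large constant. Given shapes $H^0,\dots,H^N$, let $\tilde f_j$ be any estimators with $|\tilde f_j-\hat f_{H^j}|\le\delta$. This tolerance allows for rounding. Define $\hat f(t)=\tilde f_{\hat\jmath(t)}(t)$, where
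$$\hat\jmath(t)=\min\big\{j:\ |\tilde f_j(t)-\tilde f_{j'}(t)|\le2t_{j'}\ \text{ for all }j\le j'\le N\big\}.$$

**Lemma 3.** *Suppose that $H^j\le\vartheta_jh(a_j)$ with $\vartheta_j\le1$, and that $\varepsilon|H^j|^{-1/2}\le K\delta a_j/(j+1)$ for all $j$. Then, with $s_*=\min_is_i$,*
$$\sup_{f\in\mathcal B}\mathbb E_f\|\hat f-f\|_p^p\le C(K)\,\delta^p\Big(1+\sum_j\vartheta_j^{s_*}\Big).$$

### 7.2. Proof of Theorem 2, part 1

Take $\delta=\varphi_0$ and $\gamma>0$ with $\Sigma_++\gamma d<2$. Put
$$\vartheta_j=2^{-\lceil\gamma j\rceil},\qquad H^j=\vartheta_j\,\big(h(1)\wedge h(a_j)\big).$$
By (4),
$$\varepsilon^2/|H^j|\le C\delta^2a_j^{\Sigma_++\gamma d}\le C\big(\delta a_j/(j+1)\big)^2 .$$
Lemma 3 bounds the risk by $C\varphi_0$. Since $H^j\le h(1)$ for all $j$, each $h(1)$-box is denoised from its own data. □

### 7.3. Shapes adapted to a tile

Let $\Lambda^2\varphi\le\delta\le1$, so that $N+1\le C\Lambda$. For a shape $T$ put
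$$\rho(T)=\sup_{1\le a\le A}\frac{\Lambda^2\varepsilon^2}{\delta^2a^2\,|h(a)\wedge T|}.$$
Choose $H^j$ of least volume among the shapes satisfying
$$h(a_j)\wedge T\le H^j\le h(a_j),\qquad |H^j|\ge\big(\Lambda\varepsilon/(\delta a_j)\big)^2 .$$
Such shapes exist by (5). Lemma 3, with $\vartheta_j=1$, bounds the risk by $C\Lambda\delta$. By minimality, $H^j\le T$ for all $j$ if $\rho(T)\le1$, and in all cases
$$\frac{|H^j\vee T|}{|T|}=\frac{|H^j|}{|h(a_j)\wedge T|}\le\max\{1,2\rho(T)\}. \tag{13}$$

### 7.4. Upper bound in Theorem 1

Take $\delta=\Lambda^3\Phi_1$. If $\delta>1$, the zero estimator suffices, by Lemma 1. Otherwise put $x=\Lambda^4\varepsilon^2/(\delta^2mv)$. The three terms of $\Phi_1$ give respectively
$$x\le\Lambda^{-2}\delta^\Gamma,\qquad x\le\Lambda^{-2}/m,\qquad x^2\delta^{-\Gamma_+}\le\Lambda^{-4}/m. \tag{14}$$

We construct a shape $T$ such that
$$|T|=1/m,\qquad |h(1)\wedge T|\ge x,\qquad A^2|h(A)\wedge T|\ge x. \tag{15}$$
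Let $J=h(1)\wedge h(A)$. If $x\le|J|$, take $T^0\le J$ with $x\le|T^0|\le2x$. If $x>|J|$, use (5) and (14) to choose

* $T^1$ with $J\le T^1\le h(1)$ and $x\le|T^1|\le2x$;
* $T^2$ with $J\le T^2\le h(A)$ and volume between $\max(x/A^2,|J|)$ and twice this number.

In this second case $T^1\wedge T^2=J$, and we put $T^0=T^1\vee T^2$. In both cases
$$|T^0|\le4\max\Big\{x,\ \frac{x^2}{A^2|J|}\Big\}\le\frac1m,$$
by (5) and (14). Any shape $T\ge T^0$ of volume $1/m$ satisfies (15).

Before rounding, $\log(a^2|h(a)\wedge T|)$ is a concave function of $\log a$. So (15) gives $a^2|h(a)\wedge T|\ge2^{-d}x$ for all $a\in[1,A]$, that is, $\rho(T)\le2^dmv/\Lambda^2$.

Give each $T$-box to one processor, and use the estimator of Section 7.3. If $\rho(T)\le1$, the processor reads only its own box, of volume $1/m\le v$. Otherwise it reads, for each $j$, the $(H^j\vee T)$-box containing its own. By (13) the total volume is at most $2(N+1)\rho(T)/m\le v$. □

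### 7.5. Upper bound in Theorem 3

Take $\delta=\Lambda^4\Phi_2$ and $\beta=b/\Lambda^3\ge1$. Let $a_*$ be the largest $a\in[1,A]$ with $a^{\Sigma_-}\le\beta$. Put $T_i=1$ for $i\in I_+$ and $T_i=h_i(a_*)$ for $i\in I_-$. Considering $a\le a_*$ and $a>a_*$ separately, we find
$$a^2|h(a)\wedge T|\ge2^{-d}\min\{\delta^\Gamma,\ \beta\delta^{\Gamma_+}\}.$$
Hence $\rho(T)\le2^d\max\{\Lambda^{-6},P\Lambda^{-3}\}$. We compute the estimator of Section 7.3 on one $T$-box at a time.

*The scan.* In the coordinates $I_+$, the grids of meshes $h(a_0),\dots,h(a_N)$ are nested. We visit the cells of the finest one in depth-first order, so that the cells contained in a given coarser cell are consecutive. For each $j$, consider the $(h(a_j)\wedge T)$-boxes of the current $T$-box that lie over the current cell. There are at most $2^d\beta$ of them. On each, $\hat f_{H^j}$ is a single polynomial, obtained by reading the $H^j$-box that contains it. We compute these polynomials when the scan reaches their boxes and discard them when it leaves. They determine $\hat f$ over the current cell, where it is then written.

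*Volume read.* Each $(h(a_j)\wedge T)$-box causes one $H^j$-box to be read. By (13) the total volume is at most $(N+1)\max\{1,2\rho(T)\}$, which is at most $P$ because $P\ge\Lambda^2$.

*Memory.* The pixels can be taken of volume at least $\varepsilon^{C}$. Each polynomial coefficient is then a sum of at most $\varepsilon^{-C}$ Gaussian contributions, one for each pixel, with means and variances at most $\varepsilon^{-C}$. Truncate each contribution at $\pm\varepsilon^{-C'}$ and round it to a multiple of $\varepsilon^{C'}$, with $C'$ large. A coefficient then takes $O(\Lambda)$ bits, and the memory used is $O(\beta\Lambda^2)\le b$.

Outside an event of probability at most $e^{-1/\varepsilon}$, no truncation occurs and the computed polynomials are within $\delta$ of the exact ones. On the exceptional event the output is bounded by a power of $1/\varepsilon$, so by Lemma 1 its contribution to the risk is negligible. The risk is thus at most $C\Lambda\delta$. □

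## 8. Appendix

### 8.1. Proof of Lemma 1

We first show that
$$\|f\|_{p^*}\le C,\qquad \omega_i(f,h_i(A))_{p^*}\le C\delta A^{1-p/p^*}. \tag{16}$$

When the step exceeds the side of $\mathcal D$, the translates of $f$ in a difference have disjoint supports. So (1) gives $\|f\|_{p_i}\le C$ for every $i$. If $1/\chi=1-p/p^*$, then $p^*$ is one of the $p_i$ and $\delta A^{1-p/p^*}=1$, which proves (16).

Otherwise $1/\chi=\bar s(p-\Sigma)>1-p/p^*$. Put $\tau(q)=1-\sum_l(1/p_l-1/q)/s_l$. Since $p\,\tau(p)=p-\Sigma$, we have
$$\delta A^{1-p/q}=A^{-p\bar s\,\tau(q)}\quad\text{for all }q,$$
and the inequality $1/\chi>1-p/p^*$ means that $\tau(p^*)>0$. We use Nikolskii's embedding theorem [13, Section 6.9]: if $q\ge\max_ip_i$ and $\tau(q)>0$, then on $\mathcal B$
$$\|f\|_q\le C,\qquad\omega_i(f,x)_q\le Cx^{s_i\tau(q)/\tau(p_i)} .$$
Take $q=p^*$ and $x=h_i(A)$. Since $x^{s_i}\le A^{-p\bar s\tau(p_i)}$, we obtain (16).

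The bound on $\|f\|_p$ follows from (16). By (1) and (16), the inequality $\omega_i(f,h_i(A))_q\le C\delta A^{1-p/q}$ holds for $q=p_i$ and for $q=p^*$. For $i\in I_+$ we have $p_i<p\le p^*$, and Hölder's inequality gives it for $q=p$. □

### 8.2. Proof of Lemma 2

The bumps have disjoint supports, so $\|F\|_{p_i}\le\lambda u^{1/p_i}$ and $\|\partial_i^rF\|_{p_i}\le C\lambda u^{1/p_i}H_i^{-r}$. This gives the first bound. The second follows from $\delta a^{1-p/p_i}\le(2h_i(a))^{s_i}$ and $\min(1,y^r)\le y^{s_i}$. □

### 8.3. Proof of Lemma 3

Let $e_j=|\tilde f_j(t)-f(t)|$. If $e_N>t_N$, then $|\hat f(t)-f(t)|\le2t_N+e_N\le3e_N$. Otherwise let $\bar\jmath$ be the least $j$ such that $e_{j'}\le t_{j'}$ for all $j'\ge j$. Then $\hat\jmath\le\bar\jmath$, and the error is at most $3t_{\bar\jmath}$. If $\bar\jmath\ge1$, we also have $e_{\bar\jmath-1}>t_{\bar\jmath-1}\ge t_{\bar\jmath}/2$. Therefore
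$$|\hat f-f|^p\le C\Big(t_0^p+\sum_{j<N}t_j^p\mathbf 1\{e_j>t_j\}+e_N^p\mathbf 1\{e_N>t_N\}\Big). \tag{17}$$

The projection defining $\hat f_H$ is a product $\Pi_1\cdots\Pi_d$ of one-dimensional projections, which are uniformly bounded on every $\mathbb L_q$. Whitney's inequality in its averaged form [5, Chapter 6], applied on each line and integrated in the other variables, gives $\|f-\Pi_if\|_q\le C\omega_i(f,H_i)_q$. Writing $I-\Pi_1\cdots\Pi_d=\sum_i\Pi_1\cdots\Pi_{i-1}(I-\Pi_i)$, we get
$$e_j\le\delta+\sum_i|\beta_{j,i}|+|\xi_j|,\qquad \|\beta_{j,i}\|_q\le C\omega_i(f,H^j_i)_q .$$
Here $\xi_j(t)$ is a centred Gaussian variable with standard deviation at most $CK\delta a_j/(j+1)$. By (1),
$$\|\beta_{j,i}\|_{p_i}\le C\vartheta_j^{s_i}\delta a_j^{1-p/p_i}.$$

If $e_j>t_j$, the largest of the $d+1$ terms $|\beta_{j,i}|,|\xi_j|$ exceeds $C_2\delta a_j$, where $C_2=(C_1-1)/(d+1)$. For large $C_1$ this is impossible for a term with $p_i=\infty$. Markov's inequality and the Gaussian tail bound give
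$$\int\mathbb P(e_j>t_j)\,dt\le C\vartheta_j^{s_*}a_j^{-p}+2e^{-c(K)(j+1)^2}.$$
Since $a_j\le2^j$, the first two terms of (17) satisfy the stated bound.

On $\{e_N>t_N\}$, $e_N$ is at most $d+2$ times the largest of the $d+1$ terms. It therefore suffices to integrate the $p$-th power of each term over the set where it exceeds $C_2\delta A$.

* For $i\in I_+$, the result is at most $\|\beta_{N,i}\|_p^p\le C\delta^p$, by Lemma 1.
* For $p\le p_i<\infty$, it is at most $(C_2\delta A)^{p-p_i}\|\beta_{N,i}\|_{p_i}^{p_i}\le C\delta^p$.
* For $\xi_N$, its expectation is at most $C(K)(\delta A)^pe^{-c(K)(N+1)^2}\le C(K)\delta^p$. □
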